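\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}{\mathbf{1}}

\title{Private Personalization Beyond the Billboard:\\ A Characterization and Maximal Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who hold only a few samples each can learn accurate personal models by pooling their data. We ask how much of this benefit survives differential privacy when arbitrarily many people take part. Our first contribution is a characterization. Every multitask learner whose models lie in a class $\cC$ can be made jointly private, with the same number of samples per person and arbitrarily little additional error, if and only if $\cC$ has finite Littlestone dimension. Our second contribution shows that private metalearning, and with it the widely used billboard model, can lose the entire benefit. We give a distribution-free classification problem of VC dimension $\Theta(m)$ in which joint privacy allows error $O(1/n)$ with $n$ samples per person, while every private metalearner has error $\Omega(\min\{1,m/n\})$ however much data it is trained on. A person learning alone does as well. This gap is the largest possible, and it occurs even though \emph{everyone has the same task}.
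\end{abstract}

\section{Introduction}

Suppose that many people each want a classifier for their own messages, and that each has labeled only a handful of them. Nobody can learn much alone. If their tasks share some structure, however, a curator can estimate it from the pooled data, and each person then needs only enough samples for what is particular to her. It is often easier to recruit more people than to get more samples from each. The basic measure of a personalization method is therefore the accuracy it can reach with $n$ samples per person and a large population.

Aliakbarpour, Bairaktari, Smith, Swanberg and Ullman \cite{ABSSU} organized the ways to do this under differential privacy (DP). The curator may publish one private representation for everyone to adapt, as in \emph{metalearning} and in \emph{billboard} algorithms. Alternatively, it may send each person her own output, subject to \emph{joint DP} (JDP) or the weaker \emph{$1$-out-of-$t$ DP}. They separated these frameworks on two problems in which each person is interested in a secret coordinate of a $d$-dimensional mean. On those problems all the frameworks reach vanishing error once there are enough people, and the billboard is at a disadvantage because people want different things. This leaves two general questions.

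\paragraph{When can more people make up for privacy?}
We show that, under JDP, the answer is governed by the class from which the \emph{personal} models are drawn. If that class is online learnable, a larger population always compensates for privacy, whatever the shared structure is. If it is not, there is a problem for which no population is large enough.

\paragraph{Can a published representation always catch up?}
We show that it cannot. There are problems that JDP solves with a constant number of samples per person, for which no private representation improves on learning alone by more than a constant factor.

\medskip\noindent These results have three consequences for the design of private personalization systems.
\begin{enumerate}
\item There is a general-purpose JDP learner. It is not a billboard algorithm, and no billboard algorithm can replace it.
\item Without privacy, multitask learning and metalearning are equivalent in the distribution-free model \cite{ABB}. With privacy, the equivalence fails in that same model, even for unlimited amounts of training data.
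\item The failure does not require differences between people. Even when all data comes from one distribution, it can be essential to look at a person's own samples \emph{before} querying everyone else's.
\end{enumerate}

\subsection{Problem Formulation and Results}

\paragraph{Learning Objectives.}
A \emph{task} is a distribution $P$ on $X\times\{0,1\}$, and $\err_P(f)=\Pr_{(x,y)\sim P}[f(x)\neq y]$. An \emph{environment} is a set of related tasks, and a \emph{problem} is a set of environments. For example, the distribution-free model of \cite{Bax,ABB} has one environment for each representation, containing every task that is labeled by a classifier built on that representation. A problem has \emph{identical tasks} if each environment is a single task.

\begin{defn}[Multitask Learning]
A multitask learner maps datasets $S_1,\dots,S_t$ of size $n$ to classifiers $f_1,\dots,f_t$. It has error $\alpha$ if $\E[\frac1t\sum_i\err_{P_i}(f_i)]\le\alpha$ whenever $P_1,\dots,P_t$ lie in one environment and $S_i\sim P_i^n$.
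\end{defn}

\begin{defn}[Metalearning]
A metalearner maps $t$ training datasets to a representation $h$ of arbitrary form. It then maps $h$ and $n$ samples from a test task to a classifier. It has error $\alpha$ if the expected error on the test task is at most $\alpha$ whenever all $t+1$ tasks are drawn i.i.d.\ from a distribution on one environment.
\end{defn}

\paragraph{Privacy Requirements.}
The unit of privacy is a person's whole dataset (see Section~\ref{sec:defs}). We call $\delta$ \emph{small} if $\delta\le10^{-5}/t$. Lower bounds need a condition of this kind, since $\delta=1/t$ permits publishing a random person's data.

\paragraph{Technical Contributions.}
We now describe the results. Table~\ref{tab} summarizes the two distribution-free separations.

\smallskip\noindent{\bfseries\em Littlestone dimension characterizes when JDP costs no extra samples per person.}
Take any nonprivate learner, for any problem, that uses $t_0$ tasks and outputs models in a class $\cC$ of Littlestone dimension $d$ and dual VC dimension $d^*$. We turn it into a JDP learner with the same $n$, additional error $\zeta$, and $\mathrm{poly}(t_0,d,d^*,1/\zeta,1/\eps,\log(1/\delta))$ tasks (Theorem~\ref{thm:compiler}). No such transformation exists if $d=\infty$, even for $1$-out-of-$t$ DP (Theorem~\ref{thm:converse}). As a function of $d$ alone, the worst-case overhead in tasks is $2^{\Theta(d)}$ (Theorem~\ref{thm:exp}). In contrast, private learning of a single task needs only $\mathrm{poly}(d)$ samples \cite{GGKMa}.

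\smallskip\noindent{\bfseries\em A maximal separation for identical tasks.}
In the {\bfseries\em fragment orientation} problem there are $m$ secret binary strings. An example displays a stretch of all $m$ strings, each up to complementation, and its label reveals the orientation of one string. A few samples give a person a reference position, and a JDP curator can then tell her the $m$ bits at that position. A representation has to be written before any reference position is known, and a good position cannot be chosen privately. One might hope to encode the orientations in some other way. We prove that this is impossible, because the representation is nearly independent of the strings (Theorems~\ref{thm:fragub} and~\ref{thm:fraglb}).

No larger gap is possible for identical tasks labeled by a class $\cC$. If $\Ldim(\cC)<\infty$, a billboard reaches vanishing error by private PAC learning \cite{BunLM}. Otherwise JDP has error $\Omega(1/n)$ by Theorem~\ref{thm:converse}, while learning alone has error at most $\VC(\cC)/(n+1)$ \cite{HLW}.

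\smallskip\noindent{\bfseries\em A maximal separation for Littlestone classes.}
Once tasks may differ, finite Littlestone dimension no longer helps a billboard. We show this for {\bfseries\em indexed thresholds}, a problem in which the shared structure is a list of $m$ thresholds (Theorems~\ref{thm:thrub} and~\ref{thm:thrlb}).

\smallskip\noindent{\bfseries\em A polynomial separation for identical tasks.}
The two separations above use infinite domains and a compactness argument, so they give no useful rate on finite domains. The same phenomenon appears quantitatively in a Gaussian mixture with $m$ blocks of dimension $d$. There JDP needs one sample per person and a number of people independent of $d$. A metalearner with $n\le m/2$ needs $\Omega(\sqrt d/(\eps n))$ people (Theorems~\ref{thm:gub} and~\ref{thm:glb}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
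\hline
Framework & Fragment Orientation & Indexed Thresholds\\
 & (identical tasks) & (Littlestone class)\\\hline
Nonprivate Multitask & $0$ & $O(1/n)$\\\hline
JDP or $1$-out-of-$t$ DP Multitask & $\Theta(1/n)$ & $O(1/n)$\\\hline
DP Billboard or DP Metalearning & $\Theta(m/n)$ & $\Theta(m/n)$\\\hline
Learning alone & $\Theta(m/n)$ & $\Theta(m/n)$\\\hline
\end{tabular}
\caption{Optimal error with $n\ge m$ samples per person as $t\to\infty$, for constant $\eps$ and $\delta=1/t^2$.}
\label{tab}
\end{table}

Our characterization says when privacy is free for \emph{every} problem over a model class. It does not determine the private error of each individual problem, and the general learner is not computationally efficient.

\subsection{Related Work}

The closest work is \cite{ABSSU}, whose frameworks we use. JDP is due to \cite{KPRU} and the billboard model to \cite{HHR}. Billboard algorithms for shared linear representations appear in \cite{JRS,SZB}.

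Finite Littlestone dimension characterizes private learning of one task \cite{ALMM,BunLM} and private query release \cite{BouLM,GGKMa}. Moran and Yan \cite{MY} recently obtained nearly linear sample complexity for the former. Our general learner follows sample-and-aggregate \cite{NRS,PAE}, with a separate aggregation for each person. The aggregate must be accurate on a distribution from which the other people have no samples, so a private PAC learner does not apply. Query release for the dual class would give a finite bound in terms of the dual \emph{Littlestone} dimension, which can be doubly exponential in $d$. We give a direct argument, based on the irreducibility and interleaving techniques of Ghazi, Golowich, Kumar and Manurangsi \cite{GGKMa} and Lyu \cite{Lyu}.

With identical tasks, a person's own samples act as public data. Theorem~\ref{thm:converse} is a person-level form of the lower bound of Alon, Bassily and Moran \cite{ABM} for that setting, and uses their device of diluting the distribution with an uninformative point. Ganesh et al.\ \cite{GHN} argue in an optimization setting that public data should be used before private data. Our separation proves this for distribution-free classification, against all algorithms.

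The use of homogeneous sets in privacy lower bounds comes from \cite{ALMM}. Our version combines a max-information bound in the style of \cite{RRST} with the stability of Hilbert space \cite{KM}, in the form used for interlacing graphs by Kalton \cite{Kal}. The Gaussian problem consists of several copies of a model from \cite{SST}, and its lower bound is a fingerprinting or score attack \cite{BUV,CWZ}.

\section{Privacy Definitions}\label{sec:defs}

\begin{defn}[Privacy Requirements]
An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(S)\in E]\le e^\eps\Pr[\cM(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one person's dataset. A multitask learner is \emph{JDP} if, for every $i$, the outputs $(f_j)_{j\ne i}$ jointly satisfy this inequality under changes to $S_i$. It is \emph{$1$-out-of-$t$ DP} if each single $f_j$ with $j\ne i$ does. A metalearner is DP if its representation $h$ is. A \emph{billboard algorithm} is a multitask learner in which $f_i$ is computed from $S_i$ and a common DP output $h$.
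\end{defn}

Upper bounds assume $\eps\le1$, and we suppress questions of measurability. We state the separations for metalearning. They transfer to billboard algorithms by the following result.

\begin{fact}[{\cite[Section 3]{ABSSU}}]
An $(\eps,\delta)$-DP billboard algorithm with error $\alpha$ is also a metalearner with error at most $e^\eps\alpha+\delta$, for the same $t$ and $n$.
\end{fact}

\begin{fact}[See \cite{DR}]\label{fact:comp}
The composition of $t$ algorithms that are each $(\eps/\sqrt{8t\ln(2/\delta)},\,\delta/(2t))$-DP is $(\eps,\delta)$-DP. A query of $\ell_2$-sensitivity $\Delta$ can be released with $(\eps,\delta)$-DP by adding Gaussian noise of standard deviation $O(\Delta\sqrt{\log(2/\delta)}/\eps)$ to each coordinate.
\end{fact}

Two of our algorithms use the following procedure. Each person $i$ has $m$ counters. Each $j\ne i$ adds a vote in $\{-1,0,1\}$ to one of them, as a function of $(S_i,S_j)$. Person $i$ receives her counters with Gaussian noise.

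\begin{lem}[Jointly Private Voting]\label{lem:vote}
For $t\ge2$, the noise can be chosen so that this procedure is $(\eps,\delta)$-JDP and the following holds. Suppose that, given $S_i$, the contributions to one of her counters are i.i.d.\ with mean $\mu\neq0$. Then the noisy counter fails to have the sign of $\mu$ with probability at most $\tau/|\mu|$, where $\tau=O\big(\sqrt{\log(2/\delta)}/(\eps\sqrt t)\big)$.
\end{lem}
\begin{proof}
Changing $S_j$ moves the vector of everyone else's counters by at most $2\sqrt t$. So noise of standard deviation $\sigma=O(\sqrt{t\log(2/\delta)}/\eps)$ suffices. The noisy counter has mean $(t-1)\mu$ and variance at most $t+\sigma^2$. Markov's inequality for its absolute deviation gives the claim with $\tau=\sqrt{t+\sigma^2}/(t-1)$.
\end{proof}

\section{Online Learnability Implies Jointly Private Multitask Learning}\label{sec:compiler}

The Littlestone dimension of a class $V\subseteq\{0,1\}^X$ is defined recursively. The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. For $\rho\ge0$, we have $\Ldim(V)\ge\rho+1$ if and only if, for some $x$, both classes $\{f\in V:f(x)=0\}$ and $\{f\in V:f(x)=1\}$ have dimension at least $\rho$. The dual VC dimension is the VC dimension with the roles of points and classifiers exchanged.

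\begin{fact}\label{fact:dim}
Let $\cC$ have Littlestone dimension $d$ and dual VC dimension $d^*$.
\begin{enumerate}
\item[(a)] For a fixed $B:\{0,1\}^r\to\{0,1\}$, the class $\{B(c_1,\dots,c_r):c_i\in\cC\}$ has Littlestone dimension $O(rd\log(2r))$ \cite{GGKMb}.
\item[(b)] Every finite average of members of $\cC$ is within $\xi$, at all points, of an average of $r$ members of $\cC$, for some $r=O((d^*+1)/\xi^2)$ depending only on $d^*$ and $\xi$ \cite{Tal}. Also $d^*<2^{d+1}$ \cite{Ass}.
\item[(c)] If $d=\infty$, then for every $N$ there is a \emph{ladder}: points $x_0,\dots,x_N$ and classifiers $c_0,\dots,c_N\in\cC$ with $c_j(x_i)=\ind[i>j]$ (see \cite[Theorem 3]{ALMM}).
\end{enumerate}
\end{fact}

\subsection{Upper Bounds}

\begin{thm}[General JDP upper bound]\label{thm:compiler}
Let $\cC$ have Littlestone dimension $d<\infty$ and dual VC dimension $d^*$. Suppose a problem has a nonprivate multitask learner with $t_0$ tasks, $n$ samples per task, error $\alpha$, and outputs in $\cC$. Then for every $\zeta\in(0,1)$ and all
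\[
t\ge \mathrm{poly}\big(t_0,d,d^*,1/\zeta,1/\eps,\log(1/\delta)\big),
\]
the problem has an $(\eps,\delta)$-JDP learner with $t$ tasks, $n$ samples per task, and error $\alpha+\zeta$.
\end{thm}

The theorem makes no realizability assumption, and its proof applies unchanged to excess error. We first attach a short list of functions to every subclass of a Littlestone class.

Fix $D\ge1$ and let $s_\rho=(D+1)(D+1-\rho)$ for $0\le\rho\le D$. Let $V$ be nonempty with $\Ldim(V)\le D$. Call $f:X\to\{0,1\}$ \emph{$\rho$-generic} for $V$ if, for every set $A$ of at most $s_\rho$ points, the members of $V$ that agree with $f$ on $A$ form a class of dimension at least $\rho$. The \emph{rank} of $V$ is the largest $\rho$ for which such an $f$ exists. Members of $V$ are $0$-generic, so the rank is well defined. Enlarging $V$ preserves genericity and cannot decrease the rank.

\begin{lem}\label{lem:few}
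If $V$ has rank $\rho$, then at most $(D+1)^{2D}$ functions are $\rho$-generic for $V$.
\end{lem}
\begin{proof}
We build a tree of partial labelings $p$, rooted at the empty labeling. Let $V_p$ be the set of members of $V$ that extend $p$. If $\Ldim(V_p)\le\rho$, then $p$ is a leaf.

Otherwise, let $f_p(x)$ be a label at $x$ whose restriction of $V_p$ has the larger dimension. Then $f_p$ extends $p$, and imposing the opposite label at any point lowers the dimension of $V_p$. Since $f_p$ is not $(\rho+1)$-generic for $V$, some set $A$ of at most $s_{\rho+1}$ points witnesses this. Give $p$ the child $p\cup f_p|_A$, which is a leaf. For each $x\in A$ outside the domain of $p$, also give it the child $p\cup\{(x,1-f_p(x))\}$.

Every function that extends $p$ extends a child of $p$, so every function extends a leaf. The tree has depth at most $D$ and branching at most $(D+1)^2$. Each leaf labels at most $s_\rho-1$ points. Suppose that two $\rho$-generic functions extend the same leaf $p$ and differ at $x$. Then both restrictions of $V_p$ at $x$ have dimension at least $\rho$, contradicting $\Ldim(V_p)\le\rho$.
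\end{proof}

\begin{lem}[Private Averaging]\label{lem:avg}
Let $\eps_0,\delta_0,\zeta\in(0,1)$. For some $K\le\mathrm{poly}(d,d^*,1/\zeta)\cdot\eps_0^{-1}\log\frac{2}{\eps_0\delta_0}$, there is an algorithm that maps $c_1,\dots,c_K\in\cC$ to a classifier $f$, is $(\eps_0,\delta_0)$-DP under changes to one $c_k$, and satisfies $|\E f(x)-\bar c(x)|\le\zeta$ for all $x$, where $\bar c=\frac1K\sum_kc_k$.
\end{lem}
\begin{proof}
Let $\xi=\zeta/4$ and take $r$ from Fact~\ref{fact:dim}(b). Draw $\vartheta$ uniformly from $[0,1]$, and let $\cC_\vartheta$ consist of the functions $\ind[\frac1r\sum_{i\le r}c'_i\ge\vartheta]$ with $c'_i\in\cC$. By Fact~\ref{fact:dim}(a), its Littlestone dimension is at most some $D\le\mathrm{poly}(d,d^*,1/\zeta)$. For $j\ge0$ define
\[
V_j=\big\{f\in\cC_\vartheta:\ f(x)=\ind[\bar c(x)>\vartheta]\text{ whenever }|\bar c(x)-\vartheta|>\xi+j/K\big\}.
\]
These classes increase with $j$, and $V_0\ne\emptyset$ by Fact~\ref{fact:dim}(b). If $V'_j$ denotes the class for a neighboring input, then $V_j\subseteq V'_{j+1}$ and $V'_j\subseteq V_{j+1}$.

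Let $L=(D+1)^{2D+1}$, let $J$ be the least integer such that
\[
\eta:=L\exp\Big(\frac{\eps_0}{8}\Big(2-\frac{J}{D+1}\Big)\Big)\le\min\{\delta_0,\eps_0/4\},
\]
and let $K=\lceil J/\xi\rceil$. The score $q(\rho,f)$ is the number of $j<J$ for which $V_j$ has rank $\rho$ and $f$ is $\rho$-generic for $V_j$. The algorithm samples a pair of positive score with probability proportional to $e^{\eps_0q/8}$, and outputs its function $f$.

\emph{Properties of the score.} Let $a$ be the first $j$ at which $f$ is $\rho$-generic, and let $b$ be the first $j$ at which the rank exceeds $\rho$, both capped at $J$. Then $q(\rho,f)=\max\{0,b-a\}$. Each of $a$ and $b$ has sensitivity $1$, so $q$ has sensitivity $2$. If $q(\rho,f)>0$, then $f$ is $\rho$-generic for $V_{b-1}$, which has rank $\rho$. So Lemma~\ref{lem:few} leaves at most $L$ pairs of positive score. Finally, some rank occurs for at least $J/(D+1)$ consecutive values of $j<J$. A generic function for the first of these classes has score at least $J/(D+1)$.

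\emph{Privacy.} On every input, the pairs of score at most $2$ have total probability at most $\eta$. Every other pair has positive score on a neighboring input as well. Hence the normalizing constants of neighboring inputs satisfy $(1-\eta)Z'\le e^{\eps_0/4}Z$. The probability of a pair of score above $2$ is therefore at most $e^{\eps_0/2}/(1-\eta)\le e^{\eps_0}$ times its probability on the neighboring input. This proves $(\eps_0,\delta_0)$-DP for every $\vartheta$.

\emph{Accuracy.} The output is generic for some $V_j$ with $j<J$, so at each point it agrees with some member of that class. Thus $f(x)=\ind[\bar c(x)>\vartheta]$ unless $|\bar c(x)-\vartheta|\le2\xi$. The exception has probability at most $\zeta$, and $\Pr[\bar c(x)>\vartheta]=\bar c(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compiler}]
Set $\eps_0=\eps/\sqrt{8t\ln(2/\delta)}$ and $\delta_0=\delta/(2t)$, and take $K$ from Lemma~\ref{lem:avg}. Since $K$ grows with $t$ only as $\sqrt t\log t$, we have $Kt_0\le t$ for all $t$ above a polynomial bound.

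For each person $i$, choose $K$ disjoint random groups of $t_0-1$ other people. Add $i$ to each group, order the group randomly, and run the nonprivate learner on it. This gives $K$ models for $i$. Apply Lemma~\ref{lem:avg} to these models and send her the result.

For $j\ne i$, the dataset $S_j$ affects at most one of the $K$ models for $i$. So $f_i$ is $(\eps_0,\delta_0)$-DP in $S_j$, and Fact~\ref{fact:comp} gives JDP.

If $i$ is uniformly random, each of her runs is on a uniformly random ordered tuple of distinct people, in which her position is uniform. So the model it returns to her has expected error at most $\alpha$. The error is an affine function of the predictions, so averaging changes its expectation by at most $\zeta$.
\end{proof}

\subsection{Lower Bounds}

The next theorem completes the characterization. The one after it shows that the $2^{O(d)}$ overhead implied by Theorem~\ref{thm:compiler} and Fact~\ref{fact:dim}(b) is needed. Both are proved in Appendix~\ref{app:compiler}.

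\begin{thm}[Littlestone dimension is necessary]\label{thm:converse}
Suppose $\Ldim(\cC)=\infty$. There is a problem with identical tasks, labeled by members of $\cC$, on which a nonprivate learner with outputs in $\cC$ has error at most $1/(nt)$. For every $t$, $n\ge1$, $\eps$ and small $\delta$, every $(\eps,\delta)$-$1$-out-of-$t$ DP learner has error at least $1/(20n)$.
\end{thm}

\begin{thm}[Exponential overhead is necessary]\label{thm:exp}
For every $d\ge4$ there are a class $\cC$ with $\Ldim(\cC)\le d$ and a problem with the following properties for $n=1$. A nonprivate learner with outputs in $\cC$ has error at most $2^{-d}$ using $2d$ tasks. Every $1$-out-of-$t$ DP learner with $\eps\le1$, small $\delta$ and error $1/4$ needs $t=\Omega(2^{d/4})$.
\end{thm}

\section{Fragment Orientation}\label{sec:frag}

\paragraph{Fragment Orientation.}
View a function $g:\N\to\{0,1\}^m$ as $m$ binary strings $g_1,\dots,g_m$. Write $\partial g(a)=g(a)\oplus g(a+1)$, so that $\partial g$ determines each string up to complementation. The domain consists of a point $\bot$, which is always labeled $0$, and all tuples $(l,r,w,u,b)$ with $l\le r$, $w\in(\{0,1\}^m)^{r-l}$, $u\in[m]$ and $b\in\{0,1\}$. For $z\in\N$ define
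\[
c_{z,g}(l,r,w,u,b)=1\iff l\le z\le r,\quad w=(\partial g(a))_{l\le a<r},\quad\text{and}\quad b=g_u(l).
\]
Everyone has the same task, which is an arbitrary distribution labeled by some $c_{z,g}$.

The VC dimension of this class is between $m$ and $m+4$. The $m$ points $(1,1,\emptyset,u,1)$ are shattered. Conversely, take any finite set of points that are all positive under one concept. Select points with the smallest and largest $l$, points with the smallest and largest $r$, and one point for each value of $u$ that occurs. All the intervals contain $z$, so the selected points determine $\partial g$ on their union, and they determine each relevant $g_u$ there. Hence any concept that is positive on the selected points is positive on the whole set.

\subsection{Upper Bounds}

\begin{thm}[JDP upper bound]\label{thm:fragub}
Fragment orientation has a polynomial-time $(\eps,\delta)$-JDP learner with error
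\[
\frac4{n+1}+O\bigg(\frac{m\sqrt{\log(2/\delta)}}{\eps\sqrt t}\bigg).
\]
\end{thm}
\begin{proof}
If $S_i$ has no positive example, or no concept fits its positive examples, person $i$ receives no votes and predicts $0$ everywhere. Otherwise let $l_-,l_+,r_-,r_+$ be the smallest and largest endpoints among her positive examples. Then $l_+\le z\le r_-$, and her examples reveal $\partial g$ on $[l_-,r_+)$. Let $R_i$ be the set of points with $l\in[l_-,l_+]$, $r\in[r_-,r_+]$, and $w$ matching $\partial g$.

A point of $R_i$ is positive exactly when
\[
g_u(l_-)=b\oplus\bigoplus_{l_-\le a<l}\partial g_u(a),
\]
and the right side can be computed from the point and $S_i$. So a labeled point of $R_i$ with index $u$ reveals the bit $g_u(l_-)$, and this bit determines the labels of all such points.

Apply Lemma~\ref{lem:vote} as follows. If the first example of person $j$ lies in $R_i$ and has index $u$, she votes for the bit it reveals on counter $u$. Otherwise she votes $0$. Person $i$ labels $R_i$ using the signs of her counters, and predicts $0$ elsewhere.

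A positive test point outside $R_i$ is the unique extreme, in one of four directions, among the positive members of $n+1$ i.i.d.\ examples. By symmetry this has probability at most $4/(n+1)$. If the points of $R_i$ with index $u$ have mass $p_u>0$, then counter $u$ is wrong with probability at most $\tau/p_u$. So the expected error on $R_i$ is at most $m\tau$.
\end{proof}

\subsection{Our Relocation Lemma}

Our lower bounds use distributions that are laid out on a set of positions $A=\{a_1<\dots<a_M\}\subseteq[N]$, with each person's data depending on only a few of the positions. We show that a private algorithm barely notices when the whole distribution is moved to other positions.

\begin{defn}[Local Family]
A \emph{$(k,M)$-seed law} is a distribution on a finite set of seeds $s$, each with a set $I(s)\subseteq[M]$, such that $\Pr[i\in I(s)]\le k/M$ for all $i$. A \emph{local family} over $[N]$ consists of a random secret $g$ with finite range, and a rule that computes one person's dataset from $(s,(a_i)_{i\in I(s)},g)$. For an algorithm $\cM$, let $\mu_A$ be the joint law of $(g,\cM(S_1,\dots,S_t))$ when the datasets use the positions $A$, a common secret $g$, and independent seeds.
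\end{defn}

\begin{lem}[Relocation Lemma]\label{lem:reloc}
Fix $t$, $k$ and $\eps$. For every sufficiently large $M$ and every $(k,M)$-seed law, there is an $N$ with the following property. For every local family over $[N]$ and every $(\eps,\delta)$-DP algorithm with small $\delta$, there is a set $Y\subseteq[N]$ of size $3M$ such that
\[
\TV(\mu_A,\mu_B)\le1/32\qquad\text{for all disjoint $M$-element sets }A,B\subseteq Y.
\]
\end{lem}

The lemma controls the output \emph{jointly with the secret}. This matters because a representation can be useful without identifying any position, for instance by listing a guess for $g(a)$ at every $a$. The proof is in Appendix~\ref{app:reloc}.

\subsection{Lower Bounds}

\begin{thm}[Metalearning lower bound]\label{thm:fraglb}
Fix any $t$, any $\eps$, a small $\delta$, and any number of samples per training task. Every $(\eps,\delta)$-DP metalearner for fragment orientation with $n$ personalization samples has error at least $\frac1{32}\min\{1,m/n\}$. This holds even if the test person knows the marginal distribution of her unlabeled examples exactly.
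\end{thm}

The proof is in Appendix~\ref{app:frag}.

\section{Indexed Thresholds}\label{sec:thr}

\paragraph{Indexed Thresholds.}
Each person has attributes $a\in\N^m$, and there are shared thresholds $\theta\in\N^m$. The domain is $(\N^m\times[m])\cup\{\bot\}$. The positive points for a person with attributes $a$ are the pairs $(a,u)$ with $a_u\ge\theta_u$. The environment of $\theta$ contains every distribution labeled in this way for some $a$. Equivalently, the shared representation maps $(a,u)$ to $a$ if $a_u\ge\theta_u$ and to $\bot$ otherwise, and the personal classifiers are point functions.

All the targets lie in the class $\cC$ of indicators of sets $\{a\}\times U$ with $U\subseteq[m]$. Each member of $\cC$ has at most $m$ positive points, so $\VC(\cC)=\Ldim(\cC)=m$ and $d^*\le1+\log_2m$.

\subsection{Upper Bounds}

\begin{thm}[JDP upper bound]\label{thm:thrub}
Indexed thresholds has an $(\eps,\delta)$-JDP learner with error $1/n+\zeta$ using $\mathrm{poly}(m,1/\zeta,1/\eps,\log(1/\delta))$ tasks.
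\end{thm}
\begin{proof}
By Theorem~\ref{thm:compiler}, it suffices to give a nonprivate learner with outputs in $\cC$ and error $1/n+m/t_0$. A person with no positive example predicts $0$. If her positive mass is $p$, this contributes error $p(1-p)^n\le1/n$. Any other person knows her attributes $a$. She labels $(a,u)$ positive if somebody has a positive example $(a',u)$ with $a'_u\le a_u$. There are no false positives.

Fix $u$ and sort the people by their $u$-th attribute. Let $p_i$ be the probability that an example of the $i$-th person is positive and has index $u$. Considering only each person's first example, the remaining errors on index $u$ sum to at most $\sum_ip_i\prod_{j<i}(1-p_j)\le1$. Now sum over $u$ and divide by $t_0$.
\end{proof}

\subsection{Lower Bounds}

\begin{thm}[Metalearning lower bound]\label{thm:thrlb}
Theorem~\ref{thm:fraglb} also holds for indexed thresholds.
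\end{thm}

The proof is in Appendix~\ref{app:rest}.

\section{Gaussian Orientation}\label{sec:gauss}

\paragraph{Gaussian Orientation.}
Let $\lambda=3000$. Everyone has the same task, specified by vectors $\theta_1,\dots,\theta_m\in\R^d$ with $\|\theta_v\|^2\ge\lambda\sqrt d$. To draw an example, choose signs $s\in\{\pm1\}^m$ and an index $u\in[m]$ uniformly. Let $x_v=s_v\theta_v+Z_v$, where the $Z_v\sim\mathcal N(0,I_d)$ are independent. The features are $(x_1,\dots,x_m,u)$ and the label is $s_u$.

\subsection{Upper Bounds}

\begin{thm}[JDP upper bound]\label{thm:gub}
For every $d$, Gaussian orientation has a polynomial-time $(\eps,\delta)$-JDP learner with error $0.01$, one sample per task, and $O(m^2\log(2/\delta)/\eps^2)$ tasks.
\end{thm}
\begin{proof}
For two independent examples, $s_us'_u\langle x_u,x'_u\rangle$ has mean $\|\theta_u\|^2$ and variance $2\|\theta_u\|^2+d$. By Chebyshev's inequality, the comparison $\mathrm{sign}\langle x_u,x'_u\rangle$ differs from $s_us'_u$ with probability at most $3/\lambda=0.001$.

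Let $x$ be the example of person $i$, with hidden signs $s$. Another person with features $(x',u)$ and label $y$ votes $y\cdot\mathrm{sign}\langle x_u,x'_u\rangle$ on counter $u$. By Markov's inequality, with probability at least $0.996$ over the example of $i$, a comparison in block $u$ is wrong with conditional probability at most $1/4$. In that case the mean contribution to counter $u$ has sign $s_u$ and magnitude at least $1/(2m)$.

Person $i$ labels a test point $(x',u)$ with the sign of counter $u$ times $\mathrm{sign}\langle x_u,x'_u\rangle$. By Lemma~\ref{lem:vote}, her error is at most $0.005+2m\tau$.
\end{proof}

\subsection{Lower Bounds}

\begin{thm}[Metalearning lower bound]\label{thm:glb}
There is a constant $c>0$ such that the following holds. Let $d\ge16\ln(16m)$, $1\le n\le m/2$, $\eps\le1$ and $\delta\le c/(tm^2)$. Every $(\eps,\delta)$-DP metalearner for Gaussian orientation with $n$ samples per task and error below $1/8$ has $t\ge c\sqrt d/(\eps n)$.
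\end{thm}

The proof is in Appendix~\ref{app:rest}.

\appendix

\section{Proofs from Section~\ref{sec:compiler}}\label{app:compiler}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Fact~\ref{fact:dim}(c), choose a ladder of every length. We can make their point sets disjoint by deleting previously used points, and the corresponding classifiers, from longer ladders. The tasks are the distributions supported on one ladder and labeled by one of its classifiers. Any example identifies the ladder. Given the pooled data, the consistent classifier of that ladder with the fewest positive points has error at most $1/(nt+1)$, by symmetry.

Let $p=1/(2n)$ and let $M$ be even. On a ladder of length $N$, the task $P_A$ gives $(x_0,0)$ with probability $1-p$. Otherwise it gives $x_a$ for a uniform $a\in A$, labeled $1$ exactly when $a$ is in the upper half of $A$. This is a local family with $k=n$ and no secret.

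Given a $1$-out-of-$t$ DP learner, let $\cM$ pick a uniform $i$, overwrite $S_i$ with $n$ copies of $(x_0,0)$, and output $f_i$. Then $\cM$ is $(\eps,\delta)$-DP. Take $M$, $N$ and $Y$ from Lemma~\ref{lem:reloc}. Choose $A,A',B\subseteq Y$ such that the upper half of $A$ is the lower half of $A'$, and $B$ is disjoint from both. Then $\TV(\mu_A,\mu_{A'})\le1/16$.

Let $e_A(f)$ be the error of $f$ on $P_A$ conditioned on $x\ne x_0$. Every $f$ satisfies $e_A(f)+e_{A'}(f)\ge1/2$. So on one of the two tasks, $\cM$ has expected conditional error at least $7/32>1/5$. A real dataset consists entirely of copies of $(x_0,0)$ with probability at least $1/2$. The learner's error is therefore at least $\frac12\cdot p\cdot\frac15=1/(20n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $N=2^d$ and use labels $\pm1$. An environment is specified by nonempty sequences $G_1,\dots,G_N$ of coordinates in $[N]$, and it has one task for each identity $j\in[N]$. An example of task $j$ has a uniform label $y$ and the following features:
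\begin{itemize}
\item the identity $j$;
\item a vector $x=yv$, where $v\in\{\pm1\}^N$ is uniform subject to being $1$ on the coordinates in $G_j$;
\item for each $j'\ne j$, a \emph{hint}, which is a uniformly chosen entry of $G_{j'}$.
\end{itemize}
Let $\cC$ consist of the $N$ coordinate functions of $x$, so that $\Ldim(\cC)\le d$. Without privacy, a hint from a person with another identity gives error $0$. If all $2d$ people have the same identity, take a coordinate consistent with all their examples. It lies in $G_j$ except with probability $N2^{-2d}$.

For the lower bound we may assume $t\le N$. Give the people distinct identities, and let each $G_j$ consist of $K=5t^2$ independent uniform coordinates. Fix a person, with sequence $(\kappa_1,\dots,\kappa_K)$, own vector $v$, and output $f$. Except with probability $0.1+e^{-N/8}$, the other people's hints for her come from distinct entries of her sequence, and $v$ has at least $N/4$ ones. Condition on the choice of these entries and on such a $v$.

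Let $\beta_k=\E[y'f(\text{test point})]$ when the test vector $v'$ is forced to be $1$ only on $\kappa_1,\dots,\kappa_k$. Then $\beta_0=0$, and her error is $(1-\beta_K)/2$. For fixed $f$, the conditional mean of $y'f$ given $v'$ is a $[-1,1]$-valued function on the subcube where $\kappa_1,\dots,\kappa_{k-1}$ are forced. Let $\hat f(\kappa)$ be its degree-one Fourier coefficient at $\kappa$, with $\hat f(\kappa)=0$ on forced coordinates. Then
\[
\beta_k-\beta_{k-1}=\E\hat f(\kappa_k)\qquad\text{and}\qquad\sum_\kappa\hat f(\kappa)^2\le1.
\]

At most one person holds the $k$-th entry as a hint. Replace that hint by a constant, and let $f'$ be the resulting output. Given $v$ and all the other entries, $f'$ is independent of $\kappa_k$. Under this conditioning $\kappa_k$ is distributed on the ones of $v$, with probabilities within a factor $2$ of each other. So each probability is at most $8/N$, and $\E|\hat f'(\kappa_k)|\le\sqrt{8/N}$ by Cauchy--Schwarz.

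Privacy now gives $\E|\hat f(\kappa_k)|\le e\sqrt{8/N}+\delta$. The term $\delta$ is needed only for the at most $t$ entries that appear as hints. Removing the conditioning, her error is at least
\[
\tfrac12\Big(1-5et^2\sqrt{8/N}-t\delta-0.1-e^{-N/8}\Big).
\]
This holds for every person, on average over environments. It exceeds $1/4$ unless $t=\Omega(N^{1/4})$.
\end{proof}

\section{Proofs from Section~\ref{sec:frag}}

\subsection{Proof of the Relocation Lemma}\label{app:reloc}

The proof has two parts. Privacy implies that two independent large samples, whose positions interleave, lead to nearly the same output distribution. Geometry implies that, on a suitable set of positions, interleaved samples are no closer than separated ones.

\begin{lem}\label{lem:maxinfo}
Let $\cM$ be $(\eps,\delta)$-DP, and let $S=(S_1,\dots,S_t)$ have independent entries with finite range. Let $Q_S$ be the law of $\cM(S)$ and let $Q=\E Q_S$. If $S^1,\dots,S^R$ are independent copies of $S$, then
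\[
\E\Big\|\frac1R\sum_{r}Q_{S^r}-Q\Big\|_1\le\frac{\Lambda}{\sqrt R}+4t\delta,\qquad\text{where }\Lambda=(2e^\eps)^t.
\]
\end{lem}
\begin{proof}
Let $Q_i=\E[Q_S\mid S_1,\dots,S_i]$, with density $q_i$ relative to $Q$, and let $E_i=\{q_i>2e^\eps q_{i-1}\}$. Averaging the privacy inequality gives
\[
Q_i(E_i)\le e^\eps Q_{i-1}(E_i)+\delta\le Q_i(E_i)/2+\delta.
\]
So $Q_i(E_i)\le2\delta$. Given $S_1,\dots,S_i$, the output has law $Q_i$. By a union bound, $q_t(\cM(S))\le\Lambda$ except with probability $2t\delta$.

Write $q_t=q'+q''$ with $q'=q_t\ind[q_t\le\Lambda]$, so that $\E\int q''\,dQ\le2t\delta$. At each point, the average of $R$ copies of $q'$ has standard deviation at most $\Lambda/\sqrt R$. The average of $R$ copies of $q''$ is within $4t\delta$ of its mean in expected $L_1(Q)$ distance.
\end{proof}

\begin{lem}\label{lem:hilbert}
Fix $\eta>0$, an integer $y$, and integers $k_\sigma\ge0$ indexed by a finite set. There is an $N$ with the following property. Suppose we are given unit vectors $\phi_\sigma(T)$ in a real Hilbert space, one for each $\sigma$ and each $k_\sigma$-element set $T\subseteq[N]$. Then there are a set $Y\subseteq[N]$ of size $y$ and numbers $\gamma_{\sigma\sigma'}$ such that
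\[
|\langle\phi_\sigma(T),\phi_{\sigma'}(T')\rangle-\gamma_{\sigma\sigma'}|\le\eta\qquad\text{for all $\sigma,\sigma'$ and all disjoint }T,T'\subseteq Y.
\]
\end{lem}
\begin{proof}
We first prove this with $\N$ in place of $[N]$ and $\eta/2$ in place of $\eta$. Let $k=1+\max_\sigma k_\sigma$, and fix a nonprincipal ultrafilter on $\N$. For $|T|<k_\sigma$, define $\phi_\sigma(T)$ by downward induction as the weak limit of $\phi_\sigma(T\cup\{a\})$ along the ultrafilter. This limit exists because the unit ball is weakly compact.

Choose $y_1<y_2<\cdots$ so that
\[
|\langle\phi_\sigma(T\cup\{y_i\})-\phi_\sigma(T),\phi_{\sigma'}(T')\rangle|\le\eta/(4k)
\]
for all $\sigma,\sigma'$ and all $T,T'\subseteq\{y_1,\dots,y_{i-1}\}$ with $|T|<k_\sigma$ and $|T'|\le k_{\sigma'}$. This is possible because there are finitely many conditions on $y_i$, and each holds on a set in the ultrafilter. Given disjoint subsets $T,T'$ of the chosen elements, repeatedly delete the largest element of $T\cup T'$. Each deletion changes the inner product by at most $\eta/(4k)$. So we can take $\gamma_{\sigma\sigma'}=\langle\phi_\sigma(\emptyset),\phi_{\sigma'}(\emptyset)\rangle$.

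Now suppose the lemma had a counterexample for every $N$. Pass to a subsequence along which all the inner products converge. The limit is a positive semidefinite kernel, so it is realized by unit vectors indexed by subsets of $\N$. The first $y$ elements chosen above for the limit then work for all large $N$ in the subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reloc}]
Let $R=\lceil10^{10}\Lambda^2\rceil$ and $M\ge2000(tRk)^2$. Let $\sigma$ be a list of $tR$ independent seeds, which generates $R$ inputs for $\cM$. Let $I(\sigma)$ be the union of their index sets. Let $\mu_{A,\sigma}$ be the joint law of $g$ and the output of $\cM$ on a uniformly chosen one of these $R$ inputs. Applying Lemma~\ref{lem:maxinfo} for each value of $g$ gives
\[
\E_\sigma\|\mu_{A,\sigma}-\mu_A\|_1\le5\cdot10^{-5}\qquad\text{for every }A.
\]

Let $\psi_{A,\sigma}$ and $\psi_A$ be the square roots of the densities of these finitely many laws, relative to a common measure. They are unit vectors in $L_2$. Any two laws satisfy $\TV(\mu,\mu')\le\|\psi-\psi'\|\le\|\mu-\mu'\|_1^{1/2}$. Hence
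\begin{equation}\label{eq:close}
\E_\sigma\|\psi_{A,\sigma}-\psi_A\|\le0.0071.
\end{equation}

The vector $\psi_{A,\sigma}$ depends on $A$ only through $T=\{a_i:i\in I(\sigma)\}$. Call it $\phi_\sigma(T)$, and assign arbitrary unit vectors to sets $T$ that do not arise. Take $N$ and $Y$ from Lemma~\ref{lem:hilbert}, with $y=3M$ and $2\sqrt\eta=0.001$.

Let $A,B\subseteq Y$ be disjoint, and let $\sigma,\sigma'$ be independent. The sets $I(\sigma)$ and $I(\sigma')$ intersect with probability at most $(tRk)^2/M\le0.0005$. When they do not, both $\langle\psi_{A,\sigma},\psi_{A,\sigma'}\rangle$ and $\langle\psi_{A,\sigma},\psi_{B,\sigma'}\rangle$ are within $\eta$ of $\gamma_{\sigma\sigma'}$. In that case
\[
\|\psi_{A,\sigma}-\psi_{B,\sigma'}\|\le\|\psi_{A,\sigma}-\psi_{A,\sigma'}\|+0.001.
\]
When they do intersect, the left side is at most $2$. Taking expectations and using \eqref{eq:close} four times,
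\[
\TV(\mu_A,\mu_B)\le\|\psi_A-\psi_B\|\le4(0.0071)+0.002<1/32.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}\label{app:frag}

\begin{proof}[Proof of Theorem~\ref{thm:fraglb}]
Let $p=\min\{1,m/(2n)\}$ and let $M$ be even. The secret $g$ is uniformly random on $[N]$ and zero elsewhere. The task $P_{A,g}$ gives $\bot$ with probability $1-p$. Otherwise it draws $l$ uniformly from the lower half of $A$, draws $r$ uniformly from the upper half, draws $u$ and $b$ uniformly, and sets $w=(\partial g(a))_{l\le a<r}$. The label is $\ind[b=g_u(l)]$, which agrees with $c_{z,g}$ for $z=a_{M/2}$.

If training tasks have $n'$ samples, this is a local family with $k=2n'$. Apply Lemma~\ref{lem:reloc} to the algorithm that computes the representation $h$. Choose $A,B\subseteq Y$ with $\max A<\min B$.

Let $\Phi(g,h)\in[0,1]$ be the expected error when $h$ is personalized with $n$ samples from $P_{A,g}$ and tested on $P_{A,g}$, conditioned on the test point not being $\bot$.

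Suppose first that $(g,h)\sim\mu_B$. Then $h$ is independent of the restriction of $g$ to $[\min A,\max A]$. Condition on $h$ and on $\partial g$ over $[\min A,\max A)$, which fixes the marginal distribution of $P_{A,g}$. The bits $g_1(\min A),\dots,g_m(\min A)$ remain independent and uniform, and the label of an example with index $u$ depends only on the $u$-th of them. With probability at least $1-np/m\ge1/2$, no personalization sample has the index of the test point. In that case the prediction is wrong with probability $1/2$. Hence $\E_{\mu_B}\Phi\ge1/4$.

By Lemma~\ref{lem:reloc}, $\E_{\mu_A}\Phi\ge7/32$. Under $\mu_A$, the training and test tasks are all $P_{A,g}$. So for some $g$ the metalearner has error at least $7p/32\ge\frac1{32}\min\{1,m/n\}$.
\end{proof}

\section{Proofs from Sections~\ref{sec:thr} and~\ref{sec:gauss}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:thrlb}]
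Let $p=\min\{1,m/(2n)\}$ and let $M$ be divisible by $2m$. Split $A$ into $m$ consecutive blocks of equal size, and let $\theta_u$ be the least element of the upper half of block $u$. Draw a task by choosing the $u$-th attribute uniformly from block $u$, independently for each $u$. The task with attributes $a$ gives $\bot$ with probability $1-p$, and otherwise gives $(a,u)$ for a uniform $u$. A label depends only on the rank of the attribute within its block. So this is a local family with $k=m$ and no secret.

Take $Y$ from Lemma~\ref{lem:reloc}, and let $B$ consist of its $M$ largest elements. Split its $3M/2$ smallest elements into $m$ consecutive equal groups, and split each group into thirds. For $\beta\in\{0,1\}^m$, let $A_\beta$ contain the lower and middle thirds of group $u$ if $\beta_u=1$, and the middle and upper thirds if $\beta_u=0$. Thus an attribute in the middle third of group $u$ has label $\beta_u$.

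Draw $\beta$ uniformly and draw the test task using $A_\beta$. Condition on the test point being some $(a,u)$ rather than $\bot$. Suppose first that $h\sim\mu_B$, independently of $\beta$. With probability at least $\frac12(1-np/m)\ge\frac14$, the attribute $a_u$ is in the middle third and no personalization sample has index $u$. In that case $\beta_u$ is uniform given $h$, $a$ and the samples. The marginal distribution is determined by $a$, so it reveals nothing more. The conditional error is therefore at least $1/8$.

Replacing $\mu_B$ by $\mu_{A_\beta}$ changes this by at most $1/32$. So for some $\beta$ the error is at least $3p/32\ge\frac1{32}\min\{1,m/n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glb}]
Draw $\theta\sim\mathcal N(0,\rho I_{md})$ with $\rho=2\lambda/\sqrt d$. By the $\chi^2$ tail bound, some block violates $\|\theta_v\|^2\ge\lambda\sqrt d$ with probability at most $me^{-d/16}\le1/16$. It therefore suffices to show that the average error is at least $3/16$ when $t<c\sqrt d/(\eps n)$.

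Let $\Phi_h(\theta)$ be the expected error when the representation $h$ is personalized and tested on the task $\theta$. Throughout, we include the hidden signs in the data. The gradient in $\theta$ of the log-density of one example is then $(s_vZ_v)_{v\in[m]}\sim\mathcal N(0,I_{md})$. Since $\Phi_h$ is the expectation of a $[0,1]$-valued function of $n+1$ examples, it is smooth and $\|\nabla\Phi_h\|\le L:=\sqrt{n+1}$.

\emph{An independent representation is useless.} Let $\theta'$ be an independent copy of $\theta$. Negating $\theta'_u$ and all the signs $s_u$ preserves the joint distribution. It leaves all features unchanged and flips exactly the labels with index $u$. With probability at least $1-n/m\ge1/2$, no personalization sample has the index of the test point. Hence $\bar\Phi_h:=\E\Phi_h(\theta')\ge1/4$ for every $h$.

\emph{A private representation is little better.} The Gaussian covariance identity \cite{HP} states that, for smooth Lipschitz $F$,
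\[
\mathrm{Cov}(\Phi_h(\theta),F(\theta))=\rho\,\E\langle W_h(\theta),\nabla F(\theta)\rangle,\qquad W_h(\theta)=\int_0^1\E_{\theta'}\nabla\Phi_h\big(\omega\theta+\sqrt{1-\omega^2}\,\theta'\big)\,d\omega.
\]
Note that $\|W_h\|\le L$. Take $F(\theta)$ to be the density of a fixed training input, and then integrate over the input and the representation $h$ computed from it. This gives
\[
\E[\Phi_h(\theta)-\bar\Phi_h]=\rho\sum_{i=1}^t\E\langle W_h(\theta),\Gamma_i\rangle,
\]
where $\Gamma_i\sim\mathcal N(0,nI_{md})$ is the gradient of the log-density of $S_i$.

Let $h'$ be the representation computed after resampling $S_i$. Given $\theta$, it is independent of $\Gamma_i$. So $\langle W_{h'}(\theta),\Gamma_i\rangle$ has mean $0$ and expected absolute value at most $L\sqrt n$. For fixed neighboring inputs and any bounded function $\varphi$, applying privacy to the positive and negative parts of $\varphi$ gives
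\[
|\E\varphi(h)-\E\varphi(h')|\le(e^\eps-1)\E|\varphi(h')|+2\delta\sup|\varphi|.
\]
Use this with $\varphi(h)=\langle W_h(\theta),\Gamma_i\rangle$, which is bounded by $L\|\Gamma_i\|$. Since $\E\|\Gamma_i\|\le\sqrt{nmd}$, we obtain
\[
|\E[\Phi_h(\theta)-\bar\Phi_h]|\le2\rho tL\sqrt n\,\big(\eps+\delta\sqrt{md}\big)\le6\lambda tn\Big(\frac{\eps}{\sqrt d}+\delta\sqrt m\Big)\le12\lambda c.
\]
For $c=1/(192\lambda)$ this is at most $1/16$, so the average error is at least $3/16$.
\end{proof}

\end{document}
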